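# Selecting Data to Clean under Dependent Errors: Arbitrary Queries up to the Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fact-checker with a limited budget must decide which uncertain values to verify in order to learn the answer to a query. Sintos, Agarwal and Yang formalized this task as minimizing expected conditional variance. They gave guarantees for independent errors and left open the case of arbitrary queries with correlated errors. We give a polynomial-time algorithm for every bounded black-box query. It comes within $1+\epsilon$ of the optimal variance using $O(\kappa/\epsilon)$ times the budget, or within $O(\kappa/\epsilon)$ using $1+\epsilon$ times the budget, up to an arbitrarily small additive error. The parameter $\kappa$ does not depend on the query. We prove that it is constant for bounded-degree spin systems in the uniqueness regime, for dense high-temperature Ising models, and for well-conditioned log-concave errors on a fine grid. For the antiferromagnetic Ising model the range is sharp. Beyond the uniqueness threshold, even a polylogarithmic increase in budget admits no nontrivial guarantee under a standard complexity assumption, and samples from the model do not help.

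## 1 Introduction

Verifying a number takes time, so a fact-checker can verify only a few of the numbers behind a claim. Sintos, Agarwal and Yang [1] model the quality of a claim as a function $f$ of uncertain values. Their problem MinVar asks for an affordable set of values whose cleaning leaves the least expected variance in $f$. For independent values they show that this objective is submodular, whatever $f$ is. Their guarantees for general queries rest on that fact. Errors, however, often have shared causes.

**Example 1.** A claim says that no other county has seen so large a rise in burglaries. Checking it means counting the counties whose rise exceeds a threshold, which is a nonlinear query. Adjacent counties share software and reporting habits, so a miscoding in one makes a miscoding next door more likely. The natural error model is a Markov random field on the map.

Dependence and nonlinearity defeat different selection rules.

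**Example 2.** Let $X_1,X_2$ be fair signs with correlation $r\neq0$, and let $f=X_1$. Cleaning $X_2$ removes variance $r^2$, although $f$ never reads it. A rule based on the influence of each value misses this, and submodularity fails. Now let $f=X_1X_2X_3$, where these are three among many independent fair signs. No single cleaning removes any variance, so a rule based on immediate benefit has nothing to follow.

The first open direction in [1] is to handle both effects together.

**Our contributions.** Let OPT be the least expected variance attainable with budget $C$. We define a parameter $\kappa\ge1$ of the error model. For every bounded $f$ and every $0<\alpha<1$, Theorem 3.3 gives the following guarantees, up to an additive error $\delta$.

| Cost | Expected variance |
|---|---|
| $\kappa C/(1-\alpha)$ | $\mathrm{OPT}/\alpha$ |
| $C/(1-\alpha)$ | $\kappa\,\mathrm{OPT}/\alpha$ |
| $C$ | $3\kappa^{3/2}\sqrt n\,\mathrm{OPT}$ (for $\kappa<n$) |

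Independent errors have $\kappa=1$. The first two rows then give the bicriteria bound stated in [1] for unit costs, and the third compares with the ratio $O(\sqrt n\log n)$ there.

We then show that $\kappa$ is independent of the number of values $n$ for several standard dependent models (Corollary 3.7). Finally, for the antiferromagnetic Ising model, we show that such guarantees end exactly at the tree uniqueness threshold (Theorem 4.1).

The main idea is to split the unexplained part of $f$ into one piece per uncleaned value, by solving the Poisson equation of a Markov chain that updates one value at a time. We show that these pieces cannot cancel each other by much. Their Gram matrix, which can be estimated by simulation, then gives linear bounds on the benefit of *every* set of values at once.

## 2 Model

### 2.1 Problem Definition

The objects are $\mathcal O=\{1,\dots,n\}$. Their true values $X=(X_1,\dots,X_n)$ have a joint law $\mu$ with finite support. Cleaning object $i$ reveals $X_i$ and costs $c_i>0$. For a vector $z$ we write $z(T)=\sum_{i\in T}z_i$.

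The query $f(X)$ is any function with values in $[-1,1]$. Norms and inner products of functions are those of $L^2(\mu)$. Put $E_Tf=\mathbf E[f\mid X_T]$ and

$$\mathsf{EV}(T)=\mathbf E\,\mathbf{Var}[f\mid X_T]=\|f-E_Tf\|^2,\qquad \mathrm{OPT}=\min_{c(T)\le C}\mathsf{EV}(T).$$

The function $\mathsf{EV}$ is non-increasing, and $\mathsf{EV}(\mathcal O)=0$.

### 2.2 Dependent Errors

**Local updates.** For each object $i$, fix a Markov kernel $P_i$ that is reversible for $\mu$ and changes only the $i$th value. The main example is the *Gibbs update*, which redraws $X_i$ given all other values. Let

$$L_i=I-P_i,\qquad L_S=\sum_{i\in S}L_i .$$

Each $L_i$ is self-adjoint, satisfies $0\preceq L_i\preceq2I$, and annihilates functions that do not depend on $X_i$. Hence, for every function $h$,

$$E_TL_ih=0\qquad\text{whenever } i\notin T. \tag{1}$$

The algorithm may evaluate $f$, simulate an update, or draw a sample from $\mu$, each in unit time. Samples with inverse-polynomial error in total variation suffice. These operations are simulations and use no cleaning budget.

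**Two parameters.** A *relaxation bound* is a number $K\ge1$ such that, for all $S\subseteq\mathcal O$ and all $h$,

$$\|h-E_{\mathcal O\setminus S}h\|^2\le K\langle h,L_Sh\rangle .$$

For Gibbs updates, this is the Efron–Stein inequality with constant $K$ under every conditioning. It implies that the kernel of $L_S$ consists of the functions of $X_{\mathcal O\setminus S}$, and that all other eigenvalues are at least $1/K$. Therefore

$$\langle h,L_Sh\rangle\le K\|L_Sh\|^2. \tag{2}$$

A *cancellation bound* is a number $\kappa\ge1$ such that

$$\sum_{i,j\in S}Y_{ij}\langle L_ih,L_jh\rangle\le\kappa\,\|L_Sh\|^2 \tag{3}$$

for all $S$, all $h$, and all positive semidefinite matrices $Y$ with unit diagonal. For $Y$ of rank one, (3) says that $\|\sum\pm L_ih\|^2\le\kappa\|\sum L_ih\|^2$ for every choice of signs.

The algorithm is given $K$ and $\kappa$. Its running time depends on $K$, and its approximation factors depend on $\kappa$.

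## 3 Algorithms

Sections 3.1 and 3.2 give the algorithm. Sections 3.3 and 3.4 bound $\kappa$. All proofs are in the Appendix.

### 3.1 Scoring the Uncleaned Objects

Suppose that $T$ has been chosen, and let $S=\mathcal O\setminus T$. The function $f-E_Tf$ is orthogonal to the kernel of $L_S$, so the equation

$$L_Sh=f-E_Tf$$

has a solution. For $i,j\in S$ define

$$u_i=L_ih,\qquad G_{ij}=\langle u_i,u_j\rangle,\qquad w_i=\sum_{j\in S}G_{ij}.$$

The pieces $u_i$ sum to $f-E_Tf$, so $w(S)=\mathsf{EV}(T)$.

We derive two nonnegative scores from $G$. The first bounds what cleaning a set can gain. The second bounds from below what is lost by leaving a set uncleaned.

**Lemma 3.1.** *Let $\operatorname{diag}(q)\succeq G$, let $\hat w\le w$ coordinatewise, and put $a_i=\max\{0,\,2\hat w_i/\kappa-q_i/\kappa^2\}$. For every $T'\subseteq\mathcal O$,*

$$q(S\cap T')\ge \mathsf{EV}(T)-\mathsf{EV}(T'), \tag{4}$$

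$$a(S\setminus T')\le \mathsf{EV}(T'). \tag{5}$$

*Moreover, $q$ can be chosen with $q(S)\le\kappa\,\mathsf{EV}(T)$. For this choice and $\hat w=w$, we have $a(S)\ge\mathsf{EV}(T)/\kappa$.*

The function $h$ is too large to write down, but only $G$ is needed.

**Lemma 3.2.** *Given $T$ and $\delta\in(0,1)$, in time $\mathrm{poly}(n,K,1/\delta)$ we can estimate $\mathsf{EV}(T)$ within $\delta$ and compute nonnegative vectors $q,a$ that satisfy (4) and (5) for all $T'$, together with*

$$q(S)\le\kappa(\mathsf{EV}(T)+\delta),\qquad a(S)\ge(\mathsf{EV}(T)-\delta)/\kappa .$$

*Failure probability $p$ costs a factor $O(\log(1/p))$ in time.*

### 3.2 General Query Functions

The algorithm pays toward the costs of all uncleaned objects in proportion to their scores. It selects an object once that object is fully paid for.

> **Algorithm 1: Pay.** Fix one of the two scores. Start with $T=\varnothing$ and balances $b_i=c_i$. While $T\ne\mathcal O$:
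>
> 1. Compute the score vector $z$ at $T$ by Lemma 3.2. If it is zero, replace it by the all-ones vector.
> 2. Among objects $i\notin T$ with $z_i>0$, let $j$ minimize $b_i/z_i$. Put $t=b_j/z_j$.
> 3. Subtract $tz_i$ from $b_i$ for every $i\notin T$, and add $j$ to $T$.
>
> Return the objects in the order in which they were added.

The algorithm never looks at the budget, so one run serves all budgets.

**Theorem 3.3.** *Let $\delta\in(0,1)$. In time polynomial in $n$, $K$, $1/\delta$ and the encoding length of the costs, Pay computes two orderings for which, with probability at least $0.99$, the following hold for every $C$ and every $\alpha\in(0,1)$.*

*(a) With score $q$, the longest prefix of cost at most $\kappa C/(1-\alpha)$ has $\mathsf{EV}\le(\mathrm{OPT}+\delta)/\alpha$.*

*(b) With score $a$, the longest prefix of cost at most $C/(1-\alpha)$ has $\mathsf{EV}\le\kappa\,\mathrm{OPT}/\alpha+\delta$.*

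*With the same bounds on time and success probability, we also have:*

*(c) If $\kappa<n$, then for a given $C$ we can find a set of cost at most $C$ with $\mathsf{EV}\le3\kappa^{3/2}\sqrt n\,\mathrm{OPT}+\delta$.*

Some additive error is unavoidable with black-box access, because a query supported on a very rare event looks like the zero function.

### 3.3 Sparse Interactions

Fix all values other than $X_i$ and $X_j$, and consider the largest correlation between a function of $X_i$ and a function of $X_j$. Take it to be zero if either variable is then constant. Let $r_{ij}\in[0,1]$ be its maximum over all such conditionings.

**Lemma 3.4.** *For Gibbs updates, let $\rho=\max_i\sum_{j\ne i}r_{ij}$. Then $\kappa=1+2\rho K$ is a cancellation bound.*

Independent values have $\rho=0$. A Markov random field of maximum degree $\Delta$ has $\rho\le\Delta$, because non-adjacent values are independent given the rest. The alphabets and interactions can be arbitrary. In particular, $\rho$ need not be small, which is why the result reaches the uniqueness threshold.

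### 3.4 Dense Interactions

When all pairs interact, $\rho$ can grow with $n$ even at high temperature. We can replace it by an operator norm.

Let $\mu(x)\propto e^{-V(x)}$ on a box in $\mathbb Z^n$. The *neighbor update* $P_i$ proposes $y=x\pm e_i$ with equal probabilities. If $y$ is in the box, it accepts with probability $\mu(y)/(\mu(x)+\mu(y))$. For $i\neq j$ put

$$H_{ij}(x)=V(x+e_i+e_j)-V(x+e_i)-V(x+e_j)+V(x).$$

Set $H_{ij}(x)=0$ if $i=j$ or if $x+e_i+e_j$ is outside the box.

**Lemma 3.5.** *If $\|H(x)\|_{\mathrm{op}}\le\beta$ for all $x$, then $\kappa=1+(\beta+2\beta^2e^\beta)K$ is a cancellation bound for neighbor updates.*

On a fine grid, $K$ is large and $\beta$ is small. For log-concave errors the two effects offset each other.

**Lemma 3.6.** *Let the box be $\{-r,\dots,r\}^n$. Suppose that $V$ is $C^2$ on $[-r-\frac12,r+\frac12]^n$, with $mI\preceq\nabla^2V\preceq MI$ and $0<m\le M\le1$. Suppose also that between points at $\ell_\infty$-distance at most $1$, the function $V$ changes by at most $1$ and each entry of $\nabla^2V$ changes by at most $M/n$. Then neighbor updates have $K=O(1/m)$ and $\kappa=O(M/m)$.*

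To apply the lemma, take a strongly log-concave density $e^{-W}$ on a cube, record the values at mesh $\eta$, and put $V(y)=W(\eta y)$. If the first three derivatives of $W$ and the inverse of its convexity constant are polynomially bounded, an inverse-polynomial mesh meets the hypotheses. The ratio $M/m$ is the condition number of $W$ and does not depend on $\eta$.

### 3.5 Application in Fact Checking

We use two known relaxation bounds for Gibbs updates.

- Chen, Liu and Vigoda [2] prove approximate tensorization, and hence $K=O(1)$, for bounded-degree spin systems that are totally connected, marginally bounded and spectrally independent. These hypotheses persist under conditioning. They hold for the hard-core and Ising models with fixed parameters strictly inside the uniqueness region, where the Gibbs sampler also mixes in polynomial time.
- Eldan, Koehler and Zeitouni [3] prove the Efron–Stein inequality with constant $1/\gamma$ for $\mu(x)\propto\exp(\frac12x^\top Jx+g^\top x)$ on $\{\pm1\}^n$, when $0\preceq J\preceq(1-\gamma)I$ and $g$ is arbitrary. This class is closed under conditioning.

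**Corollary 3.7.** *Theorem 3.3 applies to every bounded query, with $\kappa$ independent of $n$, in each of these error models.*

1. *The spin systems of [2]. For fixed maximum degree $\Delta\ge3$, they include the hard-core model with fixed fugacity below $(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$, and the zero-field Ising model with fixed coupling $\theta$ satisfying $(\Delta-1)\tanh|\theta|<1$.*
2. *The Ising models of [3], on any graph, with $\kappa=O(1/\gamma)$.*
3. *The log-concave models of Lemma 3.6, with $\kappa=O(M/m)$.*

The fairness, uniqueness and robustness measures of [1] are all covered after scaling into $[-1,1]$. The exact evaluation of $\mathsf{EV}$ in [1] takes time exponential in the number of values that a claim reads. Here a claim may read the whole database.

## 4 Hardness

Fix $\Delta\ge3$ and $\theta>0$. Consider the antiferromagnetic Ising model

$$\mu(x)\propto\exp\Big(-\theta\sum_{ij\in E}x_ix_j\Big),\qquad x\in\{\pm1\}^n,$$

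on graphs of maximum degree $\Delta$. Sampling is hard beyond the uniqueness threshold [4, 5]. We therefore give the algorithm free samples, in order to isolate the difficulty of selection.

**Theorem 4.1.**

*(a) If $(\Delta-1)\tanh\theta<1$, the guarantees of Theorem 3.3 hold with $K,\kappa=O(1)$, and no sampler has to be supplied.*

*(b) Let $(\Delta-1)\tanh\theta>1$, and fix $\epsilon\in(0,\frac12)$ and $p>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, no randomized polynomial-time algorithm, given an instance with $\mathrm{OPT}\le\epsilon$, finds a set $T$ with*

$$c(T)\le C\log^pn\qquad\text{and}\qquad\mathsf{EV}(T)\le1-\epsilon .$$

*This holds even if the algorithm receives independent samples from $\mu$ and $f$ is the majority of $O(\log n)$ values.*

Beyond the threshold, a subgraph can store a bit in its phase. We connect such subgraphs so that their phases form a random word of a linear code. Choosing what to clean then amounts to finding a short linear dependency.

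## 5 Related Work

The closest work is [1], whose bicriteria bound uses submodular minimization [6, 7]. Blais et al. [8] use submodularity in a similar way for tolerant junta testing on the uniform cube. Both need independence. Diakonikolas et al. [9] use queries to find a relevant subspace under the standard Gaussian law.

The published guarantees that we know for dependent inputs restrict the target or change the objective. Linear prediction is treated in [10, 11]. Axiotis and Sviridenko [12] obtain a sparsity overhead linear in the condition number, and Lin, Mirrokni and Woodruff [13] study the barrier to improving it. Theorem 3.3(a) with Lemma 3.6 has the same linear dependence, with the unrestricted condition number, for arbitrary targets and predictors. Krause and Guestrin [14] maximize information gain under a conditional independence assumption. Chandrasekaran and Klivans [15] learn exact juntas of logarithmic size under smoothed Markov random fields. Chen and Mossel [16] find a transition at the uniqueness threshold for a different problem, in which a few spins are *set* so as to maximize a linear statistic.

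Several ingredients have earlier sources.

- The Poisson equation of the Gibbs sampler is a standard tool in Stein's method [17]. For independent values and Gibbs updates, $w_i$ is Owen's Shapley effect [18].
- Expanding $\|L_Sh\|^2$ over pairs is the method of Bakry and Émery [19], with discrete forms in [20, 21]. It is usually used to prove a spectral gap. We take the gap as given and use it to absorb the negative terms, obtaining (3), an analogue of a second-order Riesz transform bound.
- Block factorization inequalities [22, 23] imply, by duality, that scores like $a$ exist for many spin systems. They do not say how to compute them.
- Pay follows the local-ratio method [24].
- The reduction combines Sly's phase gadgets [25] with the familiar encoding of circuits in Markov random fields [26].

## 6 Conclusion and Future Work

Constant-factor bicriteria guarantees for arbitrary queries do not require independent errors. A bounded relaxation time under conditioning, together with bounded interactions, is enough. For the antiferromagnetic Ising model, this settles every temperature except the critical one.

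We do not know whether a bound on $K$ alone suffices, or whether our dependence on $\kappa$ is optimal. The other objective of [1], maximizing the probability of a counterargument, is not addressed here.

## 7 Appendix

### 7.1 Missing proofs for general query functions

*Proof of Lemma 3.1.* Put $A=S\cap T'$. By (1), $E_{T\cup A}u_i=0$ for $i\in S\setminus A$. Hence

$$\mathsf{EV}(T)-\mathsf{EV}(T\cup A)=\|E_{T\cup A}(f-E_Tf)\|^2=\Big\|E_{T\cup A}\sum_{i\in A}u_i\Big\|^2\le\Big\|\sum_{i\in A}u_i\Big\|^2\le q(A).$$

Since $T\cup A\supseteq T'$, this gives (4).

By (1) again, $w_i=\langle f-E_Tf,u_i\rangle=\langle f,u_i\rangle$. Let $B=\{i\in S\setminus T':a_i>0\}$ and $u_B=\sum_{i\in B}u_i$. Then $u_B$ is orthogonal to $E_{T'}f$, so

$$0\le\|f-E_{T'}f-u_B/\kappa\|^2\le\mathsf{EV}(T')-\frac{2w(B)}\kappa+\frac{q(B)}{\kappa^2}\le\mathsf{EV}(T')-a(B).$$

This is (5).

Semidefinite duality, with both programs strictly feasible, gives

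$$\min\{q(S):\operatorname{diag}(q)\succeq G\}=\max\Big\{\sum_{i,j}Y_{ij}G_{ij}:Y\succeq0,\ Y_{ii}=1\Big\}.$$

By (3), this value is at most $\kappa\|L_Sh\|^2=\kappa\,\mathsf{EV}(T)$. For the minimizer and $\hat w=w$, we get $a(S)\ge2w(S)/\kappa-q(S)/\kappa^2\ge\mathsf{EV}(T)/\kappa$. ∎

*Proof of Lemma 3.2.* Let $P=I-L_S/(2n)$. This kernel applies each $P_i$, $i\in S$, with probability $1/(2n)$, and otherwise stays put. It fixes $\ker L_S$, and its other eigenvalues lie in $[0,1-1/(2nK)]$. We may therefore take

$$h=\frac1{2n}\sum_{t\ge0}P^t(f-E_Tf),\qquad\text{and put}\qquad h_\tau=\frac1{2n}\sum_{t<\tau}P^tf .$$

For $i\in S$ we have $L_iE_Tf=0$. It follows that

$$\|u_i\|\le2K,\qquad \|u_i-L_ih_\tau\|\le2Ke^{-\tau/(2nK)}.$$

Let $\xi=\delta/(7n)$. For a suitable $\tau=O(nK\log(nK/\xi))$, each $G_{ij}$ is within $\xi/(2n)$ of

$$\langle L_ih_\tau,L_jh_\tau\rangle=\frac1{4n^2}\sum_{s,t<\tau}\big\langle f,\ P^s(I-P_i)(I-P_j)P^tf\big\rangle .$$

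Expanding gives $4\tau^2$ terms of the form $\mathbf E[f(X)f(X')]$, where $X\sim\mu$ and $X'$ is obtained from $X$ by at most $2\tau$ updates. Each product lies in $[-1,1]$. By Hoeffding's inequality, polynomially many simulations give a symmetric matrix $\hat G$ whose entries are within $\xi/n$ of those of $G$. A sufficiently small inverse-polynomial bias in the sampler does not affect this.

In particular $\|\hat G-G\|_{\mathrm{op}}\le\xi$, and the sum of the entries of $\hat G$ is within $\delta$ of $\mathsf{EV}(T)$.

Minimize $q(S)$ subject to $\operatorname{diag}(q)\succeq\hat G+\xi I$, to additive accuracy $\xi$. The result satisfies $\operatorname{diag}(q)\succeq G$. Adding $2\xi$ to each coordinate of the minimizer in Lemma 3.1 gives a feasible point, so $q(S)\le\kappa\,\mathsf{EV}(T)+3n\xi$.

Put $\hat w_i=\sum_j\hat G_{ij}-\xi$, which lies in $[w_i-2\xi,w_i]$. Lemma 3.1 gives (4) and (5), and

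$$a(S)\ge\frac{2(\mathsf{EV}(T)-2n\xi)}\kappa-\frac{\kappa\,\mathsf{EV}(T)+3n\xi}{\kappa^2}\ge\frac{\mathsf{EV}(T)-\delta}\kappa. \qquad ∎$$

*Proof of Theorem 3.3.* There are polynomially many calls to Lemma 3.2, so we may assume that all succeed. Fix $C$, $\alpha$ and an optimal set $T^*$. No object is paid more than its cost, and every selected object is paid in full. Thus, if at least a fraction $\phi$ of each payment so far has gone to $T^*$, the selected set costs at most $C/\phi$.

(a) While $\mathsf{EV}(T)>(\mathrm{OPT}+\delta)/\alpha$, inequality (4) shows that $q\ne0$ and that the fraction paid to $T^*$ is

$$\frac{q(S\cap T^*)}{q(S)}\ge\frac{\mathsf{EV}(T)-\mathrm{OPT}}{\kappa(\mathsf{EV}(T)+\delta)}\ge\frac{1-\alpha}\kappa .$$

So the first prefix that meets the variance bound costs at most $\kappa C/(1-\alpha)$. Longer prefixes have no larger variance.

(b) While $\mathsf{EV}(T)>\kappa\,\mathrm{OPT}/\alpha+\delta$, we have $a(S)>\mathrm{OPT}/\alpha$. By (5), $a(S\setminus T^*)\le\mathrm{OPT}$. The fraction paid to $T^*$ is therefore at least $1-\alpha$, and we conclude as in (a).

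(c) Write $I_i=\mathsf{EV}(\mathcal O\setminus\{i\})$. We first show that for $U\subseteq T$,

$$\mathsf{EV}(T\setminus U)\le\kappa\Big(\mathsf{EV}(T)+\sum_{i\in U}I_i\Big). \tag{6}$$

Take the exact score $a$ of Lemma 3.1 at $T\setminus U$. Its total is at least $\mathsf{EV}(T\setminus U)/\kappa$. By (5), $a(\mathcal O\setminus T)\le\mathsf{EV}(T)$ and $a_i\le I_i$ for $i\in U$. This proves (6).

Estimate every $I_i$ within $\delta'$, and try all multiples $\lambda$ of $\delta'$ up to $1+2\delta'$. One of them lies in $[\mathrm{OPT}+\delta',\mathrm{OPT}+2\delta']$. For that value, let $F$ be the set of objects whose estimates exceed $\lambda$. These objects have $I_i>\mathrm{OPT}$, so $F\subseteq T^*$ by monotonicity. All other objects have $I_i\le\mathrm{OPT}+3\delta'$.

Run Pay with score $a$, starting from $F$, and put $\alpha=\sqrt{\kappa/n}$. The argument for (b) gives $T\supseteq F$ with

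$$c(T\setminus F)\le\frac{C-c(F)}{1-\alpha},\qquad \mathsf{EV}(T)\le\frac{\kappa\,\mathrm{OPT}}\alpha+\delta'.$$

Let $U$ consist of the $\lceil\alpha|T\setminus F|\rceil$ most expensive objects of $T\setminus F$. Then $c(T\setminus U)\le C$. By (6),

$$\mathsf{EV}(T\setminus U)\le\kappa\Big(\frac\kappa\alpha+\alpha n+1\Big)\mathrm{OPT}+O(n^2\delta')\le3\kappa^{3/2}\sqrt n\,\mathrm{OPT}+O(n^2\delta').$$

Among the feasible sets obtained from all $\lambda$, return the one with the least estimated variance. Take $\delta'$ to be a small constant multiple of $\delta/n^2$. ∎

### 7.2 Missing proofs for the error models

Here $G_{ij}=\langle L_ih,L_jh\rangle$ for an arbitrary $h$, and indices range over $S$. For $Y$ as in (3),

$$\sum_{i,j}Y_{ij}G_{ij}=\|L_Sh\|^2-\sum_{i\ne j}(1-Y_{ij})G_{ij},\qquad0\le1-Y_{ij}\le2. \tag{7}$$

It therefore suffices to bound the off-diagonal entries from below.

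*Proof of Lemma 3.4.* We claim that $G_{ij}\ge-r_{ij}\|L_ih\|\|L_jh\|$.

Condition on all values other than $X_i,X_j$. Then $P_i$ and $P_j$ are the orthogonal projections onto functions of $X_j$ and of $X_i$, respectively. Constants contribute nothing to $G_{ij}$. By Jordan's lemma on two projections, the mean-zero functions split orthogonally into irreducible common invariant subspaces of dimension at most two.

A one-dimensional subspace contributes a nonnegative amount. On a two-dimensional one, $P_i$ and $P_j$ project onto lines whose angle has cosine at most $r_{ij}$. The operators $L_i,L_j$ project onto the perpendicular lines, which meet at the same angle. So the claim holds on every subspace. Cauchy–Schwarz over the subspaces and the conditionings proves it in general.

Since the $L_i$ are projections,

$$-\sum_{i\ne j}(1-Y_{ij})G_{ij}\le2\sum_{i\ne j}r_{ij}\|L_ih\|\|L_jh\|\le2\rho\sum_i\|L_ih\|^2=2\rho\langle h,L_Sh\rangle .$$

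Now apply (2) and (7). ∎

*Proof of Lemma 3.5.* At a point $x$ define

$$p_i=\frac{\mu(x+e_i)}{\mu(x)+\mu(x+e_i)},\qquad d_i=h(x+e_i)-h(x),\qquad\varphi_i=p_id_i .$$

Set all three to zero if $x+e_i$ is outside the box. Then

$$\mathbf E\sum_i\varphi_i^2\le\mathbf E\sum_ip_id_i^2=2\langle h,L_Sh\rangle. \tag{8}$$

Fix $i\ne j$. Each term in the expansion of $4G_{ij}$ involves a point, one of its neighbors in direction $i$, and one in direction $j$. These form a corner of a unique unit square in the box. Consider the square whose lowest corner is $x$, and put

$$z=e^{-H_{ij}(x)},\qquad\zeta=z-1,\qquad k=\frac{p_ip_jz}{(1+p_i\zeta)(1+p_j\zeta)},$$

$$s=h(x+e_i+e_j)-h(x+e_i)-h(x+e_j)+h(x).$$

With $o_i=p_i/(1-p_i)$, the corners have masses $\mu(x)$ times $1$, $o_i$, $o_j$ and $o_io_jz$. In that order, their contributions sum to $\mu(x)$ times

$$p_ip_jd_id_j-k(1+p_i\zeta)\,d_i(d_j+s)-k(1+p_j\zeta)(d_i+s)\,d_j+k(d_i+s)(d_j+s).$$

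This expression equals

$$k(s-\zeta\varphi_i)(s-\zeta\varphi_j)-\zeta\varphi_i\varphi_j. \tag{9}$$

We have $kz\le1$, because $p_iz\le1+p_i\zeta$ and $p_jz\le1+p_j\zeta$. Minimizing over $s$ shows that the first term of (9) is at least $-\frac{\zeta^2}{2z}(\varphi_i^2+\varphi_j^2)$. Since $|H_{ij}|\le\beta$, Taylor's theorem gives

$$\zeta^2/z=2(\cosh H_{ij}-1)\le e^\beta H_{ij}^2,\qquad|\zeta+H_{ij}|\le e^\beta H_{ij}^2/2 .$$

Summing over squares, we obtain

$$4G_{ij}\ge\mathbf E\big[H_{ij}\varphi_i\varphi_j-e^\beta H_{ij}^2(\varphi_i^2+\varphi_j^2)\big].$$

The matrices $(\varphi_i\varphi_j)$ and $(Y_{ij}\varphi_i\varphi_j)$ are positive semidefinite with trace $\sum_i\varphi_i^2$. Each therefore has inner product with $H$ at most $\beta\sum_i\varphi_i^2$ in absolute value. Also $\sum_jH_{ij}^2\le\beta^2$ for every $i$. Hence

$$-4\sum_{i\ne j}(1-Y_{ij})G_{ij}\le(2\beta+4\beta^2e^\beta)\,\mathbf E\sum_i\varphi_i^2 .$$

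Combine this with (8), (2) and (7). ∎

*Proof of Lemma 3.6.* The hypotheses persist when coordinates are fixed, so it suffices to prove the relaxation bound for $S=\mathcal O$.

Let $U$ have density proportional to $e^{-V}$ on the solid cube. Round its coordinates independently and without bias to adjacent integers, and clamp them to $[-r,r]$. Call the result $Z$.

For every grid point $x$, the function $y\mapsto\Pr[Z=x\mid U=y]$ has Lebesgue integral $1$ and is supported within $\ell_\infty$-distance $1$ of $x$. So the continuous and discrete normalizing constants agree within a factor $e$, and $\Pr[Z=x]\ge e^{-2}\mu(x)$. Consequently $\mathbf{Var}_\mu h\le e^2\,\mathbf{Var}\,h(Z)$.

When $|U_i|<r$, let $Z^{(i)}$ be $Z$ with its $i$th coordinate replaced by $\lfloor U_i\rfloor$, and put $D_i=h(Z^{(i)}+e_i)-h(Z^{(i)})$. Otherwise put $D_i=0$. The same comparison gives $\Pr[|U_i|<r,\ Z^{(i)}=x]\le e^2\mu(x)$. Thus $\mathbf ED_i^2\le e^2\,\mathbf E_\mu d_i^2$.

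The function $\tilde h(y)=\mathbf E[h(Z)\mid U=y]$ is Lipschitz, and $\partial_i\tilde h(y)=\mathbf E[D_i\mid U=y]$ almost everywhere. The Brascamp–Lieb inequality on the cube gives

$$\mathbf{Var}\,\tilde h(U)\le\frac1m\sum_i\mathbf ED_i^2 .$$

The Efron–Stein inequality for the independent roundings gives $\mathbf E\,\mathbf{Var}[h(Z)\mid U]\le\frac14\sum_i\mathbf ED_i^2$. Finally, $p_i\ge1/(1+e)$ on every edge. By the equality in (8),

$$\mathbf{Var}_\mu h\le2e^4(1+e)\Big(\frac1m+\frac14\Big)\langle h,L_{\mathcal O}h\rangle .$$

Thus $K=O(1/m)$.

For each square in the box, $H_{ij}(x)$ is the average of $\partial_i\partial_jV$ over that square. On the indices with $x_i<r$, the matrix $H(x)$ therefore differs from the off-diagonal part of $\nabla^2V(x)$ by at most $M/n$ per entry. That off-diagonal part is a difference of two matrices between $0$ and $MI$, so its norm is at most $M$. Hence we may take $\beta=2M\le2$, and Lemma 3.5 gives $\kappa=O(M/m)$. ∎

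*Proof of Corollary 3.7.* Part 1 follows from [2] and Lemma 3.4, and part 3 is Lemma 3.6.

For part 2, identify $\{\pm1\}$ with $\{0,1\}$. A neighbor update is then a Gibbs update performed with probability $1/2$, so [3] gives $K=2/\gamma$. The matrix $H$ is $-4$ times the off-diagonal part of $J$, so Lemma 3.5 applies with $\beta=4$. ∎

### 7.3 Missing proof for hardness

Part (a) of Theorem 4.1 follows from Corollary 3.7 and the sampler of [2]. Part (b) uses three known results.

**Nearest codeword [27].** An instance of size $N$ consists of vectors $v_1,\dots,v_m,v_*\in\mathbb F_2^d$ and an integer $1\le k\le m$. Put $g=2^{(\log N)^{1/3}}$. In a yes-instance, $v_*$ is a sum of at most $k$ of the $v_i$. In a no-instance, it is not a sum of at most $gk$ of them. A randomized polynomial-time algorithm that distinguishes the two cases implies $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$.

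**Phase gadgets [5, 28].** Suppose $(\Delta-1)\tanh\theta>1$. There is an efficiently approximable constant $b\in(0,1)$ with the following property. Let $Q_\pm$ be the law of $t$ independent signs of mean $\pm b$, and let $Q=(Q_++Q_-)/2$. In time $\mathrm{poly}(t,1/\eta)$, with probability at least $3/4$, one can construct a bipartite graph of maximum degree $\Delta$ with $t$ *terminals* of degree at most $\Delta-1$, whose joint law $\Pi$ in the Ising model satisfies

$$|\Pi(\tau)/Q(\tau)-1|\le\eta\qquad\text{for all }\tau\in\{\pm1\}^t .$$

The references state the approximation by $Q_\pm$ conditionally on a phase. We use terminals on one side of the graph. Averaging the resulting bounds at $\tau$ and $-\tau$ gives the form above, since $\Pi(\tau)=\Pi(-\tau)$.

**Sampling a gadget [29].** The zero-field ferromagnetic Ising model on any graph can be sampled within total variation $\xi$ in time polynomial in its size and $1/\xi$. Flipping one side extends this to the antiferromagnetic model on bipartite graphs.

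*Proof of Theorem 4.1(b).*

**A circuit.** We use two kinds of gates on signs, each described by a linear form.

- A negation gate has input $y_a$, output $y_c$, and form $y_a+y_c$.
- A product gate has inputs $y_a,y_{a'},y_{a''}$, outputs $y_c,y_{c'}$, and form $y_a+y_{a'}+y_{a''}+y_c+2y_{c'}$.

For every input, exactly one output makes the form vanish. In a product gate, that output has $y_c=-y_ay_{a'}y_{a''}$. Each of the at most three other outputs gives the form absolute value at least $2$.

Take circuit inputs $y_0,\dots,y_d$. For $v\in\mathbb F_2^d$ put $\chi_v=\prod_{j:v_j=1}(y_0y_j)$. The product of $y_0\chi_v$, $y_0\chi_{v'}$ and $y_0$ is $y_0\chi_{v+v'}$. We can therefore build a circuit with distinct variables carrying

$$y_0,\quad y_0\chi_{v_1},\ \dots,\ y_0\chi_{v_m},\qquad\text{and}\qquad y_*=y_0\chi_{v_*}.$$

Call the first $m+1$ of these variables *readable*. Using negations to copy values and correct signs, we arrange that each variable occurs in at most three gates. Let $s=\mathrm{poly}(N)$, with $s\ge N$, bound the numbers of gates and variables.

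**The instance.** Take one copy of a gadget for each variable, with $\eta=s^{-2}$. For a gate with form $\sum_a\lambda_ay_a$, join each pair $a,a'$ of its gadgets by $\ell\lambda_a\lambda_{a'}$ edges, called *links*. Each link uses two fresh terminals. Also reserve an odd number $t_0$ of unlinked terminals in every gadget.

Both $\ell$ and $t_0$ are sufficiently large constant multiples of $\log s$. Thus $t=O(\log s)$, and the graph has maximum degree $\Delta$ and $n=\mathrm{poly}(s)$ vertices.

Reserved terminals of readable variables cost $1$, and all other vertices cost $n^2$. The budget is $C=(k+1)t_0\le n$. The query $f$ is the majority of the reserved terminals of $y_*$.

**Its distribution.** Assume that the gadget construction succeeded. Define an *ideal model* as follows. Give each gadget $a$ a fair sign $y_a$, draw its terminals $\tau_a$ from $Q_{y_a}$, and draw its other spins from their true conditional law given $\tau_a$. Then reweight by the Ising factors of the links.

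The true law $\mu$ is obtained by further reweighting by

$$\prod_a\Pi(\tau_a)/Q(\tau_a)=1\pm o(1) \tag{10}$$

and forgetting $y$.

In the ideal model, summing out the two ends of a link gives the factor

$$\cosh\theta\,(1-b^2\tanh\theta\cdot y_ay_{a'})\ \propto\ e^{-Jy_ay_{a'}},\qquad J=\operatorname{artanh}(b^2\tanh\theta)>0 .$$

So the law of $y$ is proportional to the product, over the gates, of $\exp(-J\ell\cdot\mathrm{form}^2/2)$. Given its inputs, the weights of a gate's outputs sum to a number in $[1,1+3e^{-2J\ell}]$, and the correct output has weight $1$. Choose $\ell$ so that $e^{-2J\ell}\le s^{-2}$, and sum over the gates in reverse order. This shows that $y$ is within $o(1)$ in total variation of a correct evaluation of the circuit on uniform inputs.

Given $y$, the reserved terminals are independent, with mean $by_a$ in gadget $a$. By Hoeffding's inequality, their majorities recover all the signs $y_a$ with probability $1-o(1)$.

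The quantity $\mathsf{EV}(T)$ is the least mean squared error of a predictor with values in $[-1,1]$. A change of $o(1)$ in total variation therefore changes it by $o(1)$, uniformly in $T$. We may thus compute in the ideal model with a correct circuit evaluation.

**The gap.** In a yes-instance, clean the reserved terminals of $y_0$ and of at most $k$ readable variables whose vectors sum to $v_*$. They determine $y_*$, and hence $f$, with probability $1-o(1)$. So $\mathrm{OPT}=o(1)$.

Conversely, let $c(T)\le C\log^pn$. For large $N$, the set $T$ contains only unit-cost vertices and meets at most $gk$ gadgets. Suppose that $v_*$ is outside the span of the corresponding vectors. Then $y_*$ is a fair sign independent of $X_T$, and so $\mathsf{EV}(T)=1-o(1)$.

On a yes-instance, an algorithm as in the theorem must therefore exhibit at most $gk$ vectors that span $v_*$. This can be checked by Gaussian elimination, and it is impossible on a no-instance.

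**Supplying samples.** It remains to simulate the samples that the algorithm requests. We sample $\mu$ within any total variation $\xi$ in time $\mathrm{poly}(n,1/\xi)$.

Every terminal pattern has

$$\Pi(\tau)\ge(1-\eta)\big((1-b)/2\big)^t=1/\mathrm{poly}(s).$$

Using the gadget sampler, we can therefore estimate all $\Pi(\tau)$ to any inverse-polynomial relative accuracy. By rejection, we can also sample a gadget conditioned on any terminal pattern.

Draw the circuit inputs uniformly. Draw the outputs of each gate, in order, in proportion to their weights. Then draw the terminals from the ideal model given $y$, under which the linked pairs and the unlinked terminals are independent.

Accept with probability one half of the product of (10) and all the gate normalizers. This probability is $\frac12\pm o(1)$. With exact values of $\Pi$ and $b$, the accepted terminals have exactly their law under $\mu$. Finally, fill in each gadget given its terminals. Sufficiently accurate estimates make the total error at most $\xi$.

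Choose $\xi$ much smaller than the inverse of the algorithm's running time, and stop the simulation if it exceeds its polynomial time bound. The resulting procedure accepts yes-instances with constant probability and never accepts no-instances. Repetition distinguishes the two cases, which proves the theorem. ∎
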